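\documentclass{article}
\usepackage[a4paper,total={6in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the Number of Models Needed in Learning with Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two time windows exhibit $\H$-model drift if no model in the class $\H$ is nearly optimal on both. This notion is pairwise and has no triangle inequality, so it is unclear what it says about an entire stream. We show that it determines how many models the stream needs. Let $p$ be the largest number of windows whose pairwise model drift exceeds $\varepsilon$. Then, on any finite collection of windows, $2p-1$ models have mean excess loss at most $\Lambda\varepsilon$, and $p$ ensembles have worst-case excess loss at most $\Lambda\varepsilon\cdot\mathrm{polylog}(p/\varepsilon)$. Fewer ensembles cannot guarantee $\varepsilon/2$. Here $\Lambda\approx\log_2\log_2|\H|$ for finite classes and $\Lambda\approx\log_2(d\log(p/\varepsilon))$ for VC dimension $d$. For $p=1$ the terms $\log_2\log_2|\H|$ and $\log_2d$ are optimal, including their constants. As a consequence, small two-window drift certifies that adapting a classifier gains little exactly if the VC dimension is finite. Without virtual drift it does so for every class. With sliding windows it fails already for three models. We also bound the interleaved test-train error in terms of model drift.
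\end{abstract}

\section{Introduction}

Data that are gathered over a long period, or at many sites, seldom follow a single distribution. This phenomenon is known as concept drift. Learning systems respond to it by retraining their model or by keeping a pool of models for recurring concepts~\cite{gama}. Both are costly, and many changes call for neither. For example, the noise level may vary while the best decision boundary stays in place.

Hinder, Vaquet, Brinkrolf, and Hammer~\cite{source} isolated the changes that do matter. They say that a process has \emph{$\H$-model drift} if two time windows have no well-performing model in common. Such a pair proves that one model is not enough, and $p$ pairwise drifting windows prove that $p-1$ models are not enough. A practitioner relies on the opposite implication: if comparisons of two windows reveal little drift, then few models should suffice. This is not obvious, since every pair of windows may have its own compromise model.

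In this work, we prove this implication for arbitrary bounded losses. The number of pairwise drifting windows equals the number of ensembles needed to serve all windows, up to a polylogarithmic change of accuracy. For the mean loss we determine the change of accuracy up to lower order terms.

We first fix the setup, discuss earlier work, and state our research questions (Section~\ref{sec:setup}). We then study model pools (Section~\ref{sec:pool}), guarantees for each individual window (Section~\ref{sec:every}), and the consequences for stream learning (Section~\ref{sec:stream}). Explicit streams show that the bounds are sharp (Section~\ref{sec:examples}). We close with a discussion (Section~\ref{sec:discussion}).

\section{Problem Setup, Notation, and Related Work}\label{sec:setup}

\subsection{Models, Losses, and Time Windows}

Let $\H$ be a hypothesis class with loss $\ell:\H\times(\mathcal X\times\mathcal Y)\to[0,1]$. A \emph{drift process} consists of a distribution $\P_T$ on a time domain $\T$ and a Markov kernel $\D_t$ from $\T$ to $\mathcal X\times\mathcal Y$. Time need not be ordered: it may index the clients of a federated system. The process has \emph{no virtual drift} if all $\D_t$ have the same marginal on $\mathcal X$.

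A \emph{time window} is a $\P_T$ non-null set $W$. We write $\D_W$ for the mean of $\D_t$ during $W$, and
\[
\loss_W(h)=\E_{\D_W}[\ell(h,(X,Y))],\qquad \loss_W^*=\inf_{h\in\H}\loss_W(h),\qquad e_W(h)=\loss_W(h)-\loss_W^*
\]
for the loss, the optimal loss, and the \emph{excess loss}. Throughout, windows may be weighted: a finite convex combination of windows is again a window, and its distribution is the corresponding mixture. If $\P_T$ is atomless and $\H$ is finite, weighting creates no new loss functions, by Lyapunov's convexity theorem.

A \emph{pool} is a finite set $P\subset\H$, and $e_W(P)=\min_{h\in P}e_W(h)$. An \emph{ensemble} is a finitely supported distribution $\rho$ on $\H$, and $e_W(\rho)=\E_{h\sim\rho}[e_W(h)]$. If the class and the loss are convex, an ensemble can be replaced by its mean, which is a single model.

\subsection{Quantifying Model Drift}

\begin{definition}
The \emph{model drift} between two windows is
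\[
\Delta(V,W)=\inf_{h\in\H}\max\{e_V(h),e_W(h)\}.
\]
The \emph{number of concepts} $p(\varepsilon)$ is the largest size of a family of windows in which every two members satisfy $\Delta>\varepsilon$. The \emph{gain of adaptation} is
\[
G=\loss^*_\T-\inf\sum_i\P_T(W_i)\,\loss^*_{W_i},
\]
where the infimum ranges over all finite partitions of $\T$ into windows.
\end{definition}

Strong $\H$-model drift in the sense of~\cite{source} means $\Delta(V,W)>0$. The condition $p(\varepsilon)=1$ says that no two windows have model drift above $\varepsilon$. The gain compares the best static model with an oracle that may switch models as often as it likes.

Notice that $\Delta$ is far from a metric. In binary classification, a window whose labels are fair coin flips has model drift zero to every other window. Hence the usual argument that a maximal packing is a cover is not available.

\subsection{Related Work and Research Questions}

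Most guarantees for learning under drift use the discrepancy $\sup_h|\loss_V(h)-\loss_W(h)|$~\cite{mohri,mazzetto}. It is at least $\Delta/2$, and it can be of constant size when $\Delta=0$. Refinements compare the excess loss functions~\cite{huang} or follow the movement of the optimal model~\cite{brock}. Model drift asks only that \emph{some} model be good on both windows. Similar quantities occur in domain adaptation~\cite{bendavid} and in lower bounds for optimization~\cite{agarwal}. The closest work on drift is~\cite{dependent}, which introduces the comparison with partition-wise optima and relates it to $\H$-model drift without quantitative bounds.

The case $p(\varepsilon)=1$ is related to approximately convex functions. Applied to loss vectors, the theorem of Hyers and Ulam~\cite{hyers} gives $G=O(\varepsilon\log|\H|)$. Dyadic averaging combined with Maurey's sampling argument is known from the study of approximately convex sets~\cite{dilworth}. It leads to $G=O(\varepsilon\log(\log|\H|/\varepsilon))$. We remove the dependence of the factor on $\varepsilon$, find its leading constant, and treat all $p$. The case of general $p$ is a piercing theorem. The $(p,q)$-theorem of Alon and Kleitman~\cite{alon} requires intersections of more sets than the dimension, and dimension-free Helly theorems~\cite{adiprasito} require about $\varepsilon^{-2}$ sets for accuracy $\varepsilon$. In our setting pairs suffice, because windows can be mixed.

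We address the following questions:
\begin{enumerate}
\item Does pairwise model drift determine how many models a stream needs?
\item For which classes, types of drift, and windows does small model drift certify that adaptation gains little?
\item Can model drift replace the discrepancy in guarantees for stream learning?
\end{enumerate}

\section{Theoretical Analysis}

Fix $\varepsilon\in(0,1]$ and assume that $p=p(\varepsilon)$ is finite. The hypothesis class enters our results through a single, slowly growing factor.

\begin{definition}
Let $\cN(m)$ be the least number such that, for any windows $W_1,\dots,W_m$, the set $\{(\loss_{W_i}(h))_{i\le m}:h\in\H\}$ is covered by $\cN(m)$ balls of radius $\varepsilon$ in the maximum norm. Set $\Lambda=r+10$, where $r\ge10$ is the least integer with
\begin{equation}\label{eq:r}
2^r\ge r^4\ln\cN(2^rp).
\end{equation}
If there is no such integer, set $\Lambda=\infty$.
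\end{definition}

\begin{lemma}\label{lem:lambda}
We have $\Lambda\le\log_2\kappa+O(\log\log\kappa)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $|\H|=N$ and $\kappa=4+\ln N$;
\item[(ii)] $\H$ is a binary class of VC dimension $d$ with 0-1-loss, and $\kappa=4+d\ln(2p/\varepsilon)$;
\item[(iii)] $\H$ is any binary class with 0-1-loss, there is no virtual drift, and $\kappa=4+\varepsilon^{-2}\ln(2p)$.
\end{enumerate}
\end{lemma}

Proofs are deferred to the appendix. All unspecified constants are absolute.

\subsection{Model Drift and the Size of Model Pools}\label{sec:pool}

Our first main result turns the pairwise condition into a small pool.

\begin{theorem}\label{thm:pool}
For any windows $W_1,\dots,W_n$ and any probability vector $\pi$,
\[
\inf_{|P|\le2p-1}\ \sum_{i=1}^n\pi_i\,e_{W_i}(P)\le\Lambda\varepsilon .
\]
Conversely, there are $p$ windows on which every pool of at most $p/2$ models has mean excess loss above $\varepsilon/2$.
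\end{theorem}

The bound depends neither on the number of windows nor on the size of the distributional change. The pool is built by sampling windows, repeatedly merging pairs that show little model drift, and training one model per group. The windows that are served badly are treated recursively.

\subsection{Model Drift and Guarantees for Every Window}\label{sec:every}

A small mean still allows the pool to fail on some windows. For deterministic models this cannot be avoided. Let $\H=\{1,\dots,N\}$, let the time points be the subsets of size $j=\lfloor\varepsilon N/2\rfloor$, and let $\loss_t(h)=\one[h\in t]$. A uniformly random model has loss at most $\varepsilon/2$ on every window, so $p(\varepsilon)=1$. Yet any $j$ models all have excess loss $1$ at some time. Our second main result shows that ensembles remove this obstacle, and that exactly $p$ of them suffice.

\begin{theorem}\label{thm:every}
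For any windows $W_1,\dots,W_n$ there are ensembles $\rho_1,\dots,\rho_p$ with
\[
\max_{i\le n}\ \min_{j\le p}\ e_{W_i}(\rho_j)\le C\,\Lambda\varepsilon\,\log^2(2p)\log^2(2/\varepsilon).
\]
Conversely, there are $p$ windows for which the left-hand side exceeds $\varepsilon/2$ whenever fewer than $p$ ensembles are used.
\end{theorem}

This answers the first question. The proof restores a substitute for the triangle inequality. We show that every window can be sharpened, by mixing in other windows, until all windows with little drift to it are served by one ensemble.

\subsection{Model Drift and the Interleaved Test-Train Error}\label{sec:stream}

Applying Theorem~\ref{thm:pool} with $p=1$ to the partitions of $\T$ gives the following.

\begin{corollary}\label{cor:gain}
If no two windows have model drift above $\varepsilon$, then $G\le\Lambda\varepsilon$.
\end{corollary}

Now let $\T=\{1,\dots,n\}$ carry the uniform distribution, and let $(X_t,Y_t)\sim\D_t$ be independent. A stream learner chooses $h_t$, possibly at random, from the observations before time $t$. We compare its interleaved test-train error (ITTE) with the optimal loss at each time:
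\[
\mathrm{Exc}=\frac1n\sum_{t=1}^n\big(\E[\ell(h_t,(X_t,Y_t))]-\loss_t^*\big).
\]

\begin{corollary}\label{cor:itte}
Let $|\H|=N$, and let $\Lambda_N=(1+o(1))\log_2\log_2N$ be the bound of Lemma~\ref{lem:lambda}(i). Suppose that $\T$ can be cut into $k$ intervals, none of which contains two windows with model drift above $\varepsilon$. There is a learner, depending only on $\H,\ell,n,k,p$, with
\[
\mathrm{Exc}\le2\Lambda_N\varepsilon+\sqrt{\frac{2p\ln N+k\ln(2pn)}{2n}}.
\]
For $k=1$ one can achieve $\mathrm{Exc}\le\Lambda_N\varepsilon+\sqrt{\ln N/(2n)}$.

Conversely, let $\H$ consist of all $N=2^d$ binary labelings of $d$ points, with 0-1-loss, and let $\varepsilon\le1/d$. For every $n$ and every learner, some stream with $k=1$ has $\mathrm{Exc}\ge(1-o(1))\,\varepsilon\log_2\log_2N$. The $o(1)$ terms refer to $N\to\infty$.
\end{corollary}

This answers the third question. Marginals and noise levels may change arbitrarily at every step, as long as the model drift is controlled. The complexity $\ln N$ is paid per concept and not per change. The learner is the standard one for tracking a small pool of experts~\cite{bousquet}; our contribution is that a good pool exists.

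\section{Evaluation on Explicit Streams}\label{sec:examples}

We now quantify the effects above on streams whose losses can be computed. For a binary class with 0-1-loss, let $\Gamma(\varepsilon)$ be the supremum of $G$ over all processes with $p(\varepsilon)=1$. Let $\Gamma_0(\varepsilon)\le\Gamma(\varepsilon)$ be the supremum over those without virtual drift.

\begin{theorem}\label{thm:lower}
Let $\H$ be any binary class of VC dimension $d\in[1,\infty]$.
\begin{enumerate}
\item[(i)] $\Gamma(\varepsilon)\ge c\min\{1,\varepsilon\log(2d)\}$. If $d=\infty$, then $\Gamma(\varepsilon)\ge1/3$ for every $\varepsilon>0$.
\item[(ii)] If $k=\min\{d,1/\varepsilon\}\ge4$, then $\Gamma_0(\varepsilon)\ge\varepsilon\,(\log_2k-O(\log\log k))$.
\item[(iii)] For affine halfspaces, $\Gamma_0(\varepsilon)\ge(1-o(1))\,\varepsilon\log_2\log_2(1/\varepsilon)$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

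Together with Corollary~\ref{cor:gain} and Lemma~\ref{lem:lambda} this yields the following picture.
\begin{itemize}
\item We have $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $d<\infty$. Thus two windows suffice exactly for the learnable binary classes.
\item For \emph{every} class, $\Gamma(\varepsilon)=(1+o(1))\,\varepsilon\log_2d$ when $d\to\infty$, $\varepsilon\le1/d$, and $\log(1/\varepsilon)=d^{o(1)}$.
\item Without virtual drift, $\Gamma_0(\varepsilon)=O(\varepsilon\log(2/\varepsilon))$ for every class. As $\varepsilon\to0$, this order is attained if $d=\infty$. Hence the failure for infinite VC dimension requires virtual drift.
\item For affine halfspaces and small $\varepsilon$, $\Gamma(\varepsilon)$ has the order $\min\{1,\varepsilon(\log d+\log\log(1/\varepsilon))\}$.
\end{itemize}

Many drift detectors compare only intervals of time. This restriction changes the answer, even for very small classes.

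\begin{theorem}\label{thm:interval}
Let $\T$ be an interval with the uniform distribution, and let $\D_t$ be constant on each of $n$ subintervals that partition $\T$. If $\Delta(I,J)\le\varepsilon$ for all intervals $I,J$, then $G\le\varepsilon\lceil\log_2n\rceil$. For every $k$ there is such a process with $|\H|=3$, $n<2\cdot4^k$, and
\[
G=\tfrac13\big(1-(1+3\varepsilon/4)^{-k}\big).
\]
\end{theorem}

For sliding windows the worst gain therefore has the order $\min\{1,\varepsilon\log n\}$, which grows with the length of the stream. For general windows and three models it is $O(\varepsilon)$. This completes the answer to the second question.

\section{Discussion and Conclusion}\label{sec:discussion}

We showed that $\H$-model drift, although defined through two windows, controls the number of models needed for all windows. It also controls the gain of adaptation and the attainable ITTE. Since Theorems~\ref{thm:pool} and~\ref{thm:every} use no order on $\T$, they equally bound the benefit of personalization and the number of clusters in federated learning.

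The results have three limitations. First, $p(\varepsilon)$ counts mixed windows too, so it can exceed the number of models needed for the individual time points alone. Second, apart from Corollary~\ref{cor:itte}, the statements concern expected losses and do not address the estimation of $\Delta$. Third, our lower bounds on $\Lambda$ concern $p=1$. We do not know whether the additional logarithms in Theorem~\ref{thm:every} are necessary.

\begin{thebibliography}{99}\small
\bibitem{adiprasito} K. Adiprasito, I. B\'ar\'any, N. Mustafa, T. Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput. Geom.} 64, 2020.
\bibitem{agarwal} A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{alon} N. Alon, D. Kleitman. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \emph{Adv. Math.} 96, 1992.
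\bibitem{bendavid} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. Wortman Vaughan. A theory of learning from different domains. \emph{Mach. Learn.} 79, 2010.
\bibitem{bousquet} O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR} 3, 2002.
\bibitem{brock} T. Brock, T. Nagler. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026.
\bibitem{cbl} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.
\bibitem{chen} F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.
\bibitem{dilworth} S. Dilworth, R. Howard, J. Roberts. On the size of approximately convex sets in normed spaces. \emph{Studia Math.} 140, 2000.
\bibitem{gama} J. Gama, I. \v{Z}liobait\.e, A. Bifet, M. Pechenizkiy, A. Bouchachia. A survey on concept drift adaptation. \emph{ACM Comput. Surv.} 46, 2014.
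\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.
\bibitem{source} F. Hinder, V. Vaquet, J. Brinkrolf, B. Hammer. On the change of decision boundaries and loss in learning with concept drift. arXiv:2212.01223, 2022.
\bibitem{dependent} F. Hinder, V. Vaquet, B. Hammer. A remark on concept drift for dependent data. arXiv:2312.10212, 2023.
\bibitem{huang} C. Huang, K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.
\bibitem{hyers} D. Hyers, S. Ulam. Approximately convex functions. \emph{Proc. AMS} 3, 1952.
\bibitem{kahane} J.-P. Kahane. Trois notes sur les ensembles parfaits lin\'eaires. \emph{Enseign. Math.} 15, 1969.
\bibitem{mazzetto} A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.
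\bibitem{mohri} M. Mohri, A. Mu\~noz Medina. New analysis and algorithm for learning with drifting distributions. \emph{ALT}, 2012.
\bibitem{ribe} M. Ribe. Examples for the nonlocally convex three space problem. \emph{Proc. AMS} 73, 1979.
\bibitem{ssbd} S. Shalev-Shwartz, S. Ben-David. \emph{Understanding Machine Learning}. Cambridge, 2014.
\bibitem{ward} J. Ward. Hierarchical grouping to optimize an objective function. \emph{JASA} 58, 1963.
\bibitem{zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR} 2, 2002.
\end{thebibliography}

\appendix
\section{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
In case (i), $\cN(m)\le N$.

In case (ii) we use Haussler's bound~\cite{haussler}: for every distribution on $\mathcal X$, the class has an $\eta$-cover in $L^1$ of size at most $e(d+1)(2e/\eta)^d$. Applying it to the mean of the $m$ marginals with $\eta=\varepsilon/m$ gives $\cN(m)\le e(d+1)(2em/\varepsilon)^d$.

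In case (iii) we use the perceptron argument of~\cite{zhang}. Work in $L^2$ of the common marginal times the counting measure on the labels. There $\loss_{W_i}(h)=\langle u,f_i\rangle$, where $u=\ell(h,\cdot)$ and $f_i(x,y)=\D_{W_i}(y\mid x)$ have norm at most $1$. Start with $v=0$. While $|\langle u-v,f_i\rangle|>\varepsilon$ for some $i$, add $\pm\varepsilon f_i$ to $v$, with the sign of this inner product. Each step reduces $\|u-v\|^2$ by more than $\varepsilon^2$. Counting the possible final vectors gives $\cN(m)\le(2m+1)^{1/\varepsilon^2}$.

In all cases $\ln\cN(2^rp)\le Cr\kappa$. Thus \eqref{eq:r} holds for $r=\lceil\log_2\kappa+5\log_2\log_2\kappa+C'\rceil$ with $C'$ large enough.
\end{proof}

We use the following notation for a list of windows $W_i$ with weights $\pi_i$. Repetitions are allowed, and entries of weight zero are dropped. For a group $S$ of indices, let $W_S$ be the weighted mean of its windows. Let $\bar e_S$ be the weighted mean of the functions $e_{W_i}$, $i\in S$, and put $c(S)=\inf_h\bar e_S(h)\ge0$. Both $\bar e_S$ and $e_{W_S}$ differ from $\loss_{W_S}$ by a constant, so
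\begin{equation}\label{eq:group}
\bar e_S(h)=e_{W_S}(h)+c(S)\qquad\text{for all }h\in\H.
\end{equation}
The \emph{cost} of a partition into groups is $\sum_S\pi(S)c(S)$. The infimum of the mean excess loss over pools of at most $q$ models equals the least cost of a partition into at most $q$ groups. The next lemma merges groups in the manner of agglomerative clustering~\cite{ward}.

\begin{lemma}\label{lem:merge}
For every $j\ge0$, a partition into at most $m$ groups has a coarsening into at most $p+(m-p)/2^j$ groups whose cost is larger by at most $j\varepsilon$.
\end{lemma}
\begin{proof}
It suffices to treat $j=1$. Join two groups $S,S'$ if $\Delta(W_S,W_{S'})\le\varepsilon$, and merge along a maximal matching. The unmatched groups have pairwise drift above $\varepsilon$, so there are at most $p$ of them. Hence at most $(m+p)/2$ groups remain. By \eqref{eq:group}, merging $S$ and $S'$ raises the cost by
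\[
\inf_h\big(\pi(S)e_{W_S}(h)+\pi(S')e_{W_{S'}}(h)\big)\le\pi(S\cup S')\,\varepsilon .
\]
The matched pairs are disjoint, so the total increase is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Assume $\Lambda<\infty$. Put $q=2p-1$, $m=2^rp$, and $M=r^2\varepsilon$. Fix the windows, and let $F\le1$ be the supremum over $\pi$ of the left-hand side of the claim. Now fix $\pi$, and write $g_P(W)=\min\{M,e_W(P)\}$.

\textbf{Sampling.} Draw windows $V_1,\dots,V_m$ independently according to $\pi$. As $P$ ranges over the pools of size at most $q$, the vectors $(g_P(V_j))_{j\le m}$ are covered within $\varepsilon$ by $\cN(m)^q$ vectors in $[0,M]^m$. Symmetrization and Massart's finite class lemma~\cite[Lemmas 26.2 and 26.8]{ssbd} give
\[
\E\sup_{|P|\le q}\Big(\sum_i\pi_ig_P(W_i)-\frac1m\sum_jg_P(V_j)\Big)\le2\varepsilon+M\sqrt{\frac{2q\ln\cN(m)}m}\le4\varepsilon .
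\]
The last step uses $2q/m\le4/2^r$ and \eqref{eq:r}. Fix a sample for which the supremum is at most $4\varepsilon$.

\textbf{Merging.} Give the sample uniform weights and partition it into singletons, at cost zero. Lemma~\ref{lem:merge} with $j=r$ leaves fewer than $2p$ groups, at cost at most $r\varepsilon$. Thus some pool $P$ with $|P|\le q$ has mean excess loss at most $(r+1)\varepsilon$ on the sample, and
\[
\sum_i\pi_ig_P(W_i)\le(r+5)\varepsilon .
\]

\textbf{Recursion.} By Markov's inequality, $B=\{i:e_{W_i}(P)>M\}$ has weight at most $\beta=(r+5)/r^2<1$. Outside $B$ the truncation has no effect. Let $\eta>0$. If $\pi(B)>0$, the definition of $F$ gives a second pool of at most $q$ models whose mean excess loss under $\pi(\cdot\mid B)$ is at most $F+\eta$. The two pools together induce a partition into at most $4p-2$ groups, of cost at most $(r+5)\varepsilon+\beta(F+\eta)$. Lemma~\ref{lem:merge} with $j=2$ reduces it to fewer than $2p$ groups. As $\pi$ and $\eta$ were arbitrary,
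\[
F\le(r+7)\varepsilon+\beta F,\qquad\text{so}\qquad F\le\Big(r+7+\frac{(r+7)(r+5)}{r^2-r-5}\Big)\varepsilon\le(r+10)\varepsilon ,
\]
where we used $r\ge10$.

\textbf{Converse.} Take $p$ windows with pairwise drift above $\varepsilon$. Each model has excess loss at most $\varepsilon$ on at most one of them. A pool of at most $p/2$ models therefore has excess loss above $\varepsilon$ on at least half of them.
\end{proof}

The next lemma is the sharpening step. It starts from a fractional cover, a notion also used in~\cite{chen}, and its proof uses a multiplicative weights potential.

\begin{lemma}\label{lem:sharp}
Let $\cW$ be a convex set of windows, let $\theta>0$ and $Q\ge4$, and let $\mu$ be an ensemble with $\mu(e_W\le\theta)\ge1/Q$ for all $W\in\cW$. Let $\sigma\ge\theta$, $\delta\in(0,1]$, and $s=48\sigma\ln Q/\delta^2$. For every $W\in\cW$ there are $W'\in\cW$ and an ensemble $\nu$ on the support of $\mu$ such that
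\begin{enumerate}
\item[(a)] $e_W(h)\le2e_{W'}(h)+s$ for all $h\in\H$;
\item[(b)] $\nu(e_V>s)\le\delta$ for all $V\in\cW$ with $\Delta(V,W')\le\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\lceil5\ln Q/\delta\rceil\le6\ln Q/\delta$, so that $2k\sigma/s\le\delta/4$. Start with a list of $k$ copies of $W$. After $j$ windows have been appended, let $U_j\in\cW$ be the mean of the list. Define
\[
E_j=(k+j)\,e_{U_j},\qquad Z_j=\E_\mu[\exp(-E_j/s)],\qquad \nu_j(h)=\mu(h)\exp(-E_j(h)/s)/Z_j .
\]
For $j<k$, stop if $(U_j,\nu_j)$ satisfies (b). Otherwise append a window $V$ that violates (b). By \eqref{eq:group},
\begin{equation}\label{eq:step}
E_{j+1}=E_j+e_V-\inf_h\big(E_j(h)+e_V(h)\big)\ge E_j+e_V-2k\sigma ,
\end{equation}
because the infimum is at most $(k+j+1)\Delta(V,U_j)$. Since $e_V\ge0$ and $\nu_j(e_V>s)>\delta$,
\[
\frac{Z_{j+1}}{Z_j}\le\exp(\delta/4)\,\E_{\nu_j}[\exp(-e_V/s)]\le\exp(\delta/4)\,(1-\delta/2)\le\exp(-\delta/4).
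\]
Suppose that $k$ windows are appended. Then $Z_0\le1$ gives $Z_k\le\exp(-k\delta/4)\le Q^{-5/4}$. The assumption on $\mu$, applied to $U_k$, gives $Z_k\ge Q^{-1}\exp(-2k\theta/s)\ge Q^{-1}\exp(-\delta/4)$. Together these imply $\ln Q\le\delta$, a contradiction.

So the procedure stops at some $j<k$, and we take $W'=U_j$ and $\nu=\nu_j$. By \eqref{eq:step}, $2k\,e_{W'}\ge E_j\ge k\,e_W-2k^2\sigma$. This gives (a), since $2k\sigma\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Put $\theta=2(\Lambda+2)\varepsilon$ and $Q=4p$. We may assume $\theta\le1/2$, since excess losses are at most $1$. Let $\cW$ be the convex hull of $W_1,\dots,W_n$. Choose a finite $\H_0\subset\H$ that approximates every model within $\varepsilon$ in loss on these $n$ windows, and hence on $\cW$. Excess losses and $\Delta$ still refer to $\H$.

\textbf{A fractional cover.} Consider any finitely supported distribution on $\cW$. By Theorem~\ref{thm:pool}, some pool of at most $2p-1$ models from $\H_0$ has mean excess loss at most $\theta/2$. By Markov's inequality, one of its models has excess loss at most $\theta$ on windows of total weight at least $1/Q$. The matrix $\one[e_W(h)\le\theta]$, with $h\in\H_0$ and $W\in\cW$, has finitely many distinct rows and columns. The minimax theorem thus yields an ensemble $\mu$ on $\H_0$ as required by Lemma~\ref{lem:sharp}.

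\textbf{Sharpening twice.} Put
\[
b=\lceil\log_2(1/\theta)\rceil,\qquad s_1=768\,\theta\ln Q,\qquad s_2=576\,b^2s_1\ln Q .
\]
Apply Lemma~\ref{lem:sharp} to $W_i$ with $(\sigma,\delta)=(3s_1,1/(2b))$. This gives $(W_i',\nu_i')$ with $s=s_2$. Then apply it to $W_i'$ with $(\sigma,\delta)=(\theta,1/4)$. This gives $(W_i'',\nu_i'')$ with $s=s_1$.

\textbf{One ensemble per neighborhood.} Fix $i$, and let $\mathcal V$ be the set of those $W_j''$ with $\Delta(W_j'',W_i'')\le\varepsilon$. We claim that some ensemble has excess loss at most $2s_2$ on every $V\in\mathcal V$. By the minimax theorem it suffices to find, for each distribution $\pi$ on $\mathcal V$, a model in $\H_0$ with mean excess loss at most $2s_2$.

For each $V\in\mathcal V$, apply (b) to $V$ and to $W_i''$ itself. This gives
\[
\nu_i''\big(e_V\le s_1\text{ and }e_{W_i''}\le s_1\big)\ge1/2 .
\]
By averaging, some $h_1$ with $e_{W_i''}(h_1)\le s_1$ has excess loss at most $s_1$ on all windows of a group $S_1$ of weight at least $1/2$. Repeat this on the remaining windows. We obtain at most $b$ disjoint groups $S_l$ with models $h_l$, and a remainder of weight at most $2^{-b}\le\theta$.

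By \eqref{eq:group}, $c(S_l)\le s_1$ and $e_{W_{S_l}}(h_l)\le s_1$. By (a), $e_{W_i'}(h_l)\le3s_1$. Hence $\Delta(W_{S_l},W_i')\le3s_1$, and (b) gives $\nu_i'(e_{W_{S_l}}>s_2)\le1/(2b)$. By a union bound, a single $h\in\H_0$ has excess loss at most $s_2$ on all $W_{S_l}$. By \eqref{eq:group} again, its mean excess loss under $\pi$ is at most $s_2+s_1+\theta\le2s_2$. This proves the claim.

\textbf{Covering.} Choose a maximal subfamily of $W_1'',\dots,W_n''$ with pairwise drift above $\varepsilon$. It has at most $p$ members, and their neighborhoods contain every $W_j''$. So for each $j$, one of at most $p$ ensembles $\rho$ satisfies $e_{W_j''}(\rho)\le2s_2$. Applying (a) twice,
\[
e_{W_j}(\rho)\le2(4s_2+s_1)+s_2\le10s_2=O(\theta\,b^2\ln^2Q).
\]

\textbf{Converse.} If $e_V(\rho),e_W(\rho)\le\varepsilon/2$, then some model has $e_V(h)+e_W(h)\le\varepsilon$, so $\Delta(V,W)\le\varepsilon$. Hence $p$ windows with pairwise drift above $\varepsilon$ need $p$ ensembles.
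\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:itte}]
By Corollary~\ref{cor:gain}, on each of the $k$ intervals $I$ the loss $\loss_I^*$ exceeds the mean of $\loss_t^*$ by at most $\Lambda_N\varepsilon$. Apply Theorem~\ref{thm:pool} to these intervals with weights $|I|/n$. We obtain a sequence of models that is constant on each interval, uses fewer than $2p$ models, and has mean excess loss at most $2\Lambda_N\varepsilon$. Over all choices of the intervals there are at most $M=N^{2p}(2pn)^k$ sequences of this form. Exponential weighting over $M$ experts has expected regret at most $\sqrt{(n/2)\ln M}$ for losses in $[0,1]$~\cite[Theorem 2.2]{cbl}. This gives the first bound. For $k=1$ use the $N$ constant sequences and Corollary~\ref{cor:gain} alone.

For the converse, take the process constructed below for Theorem~\ref{thm:lower}(ii). It has $K$ equally likely time points and gain $G$. Choose each $\D_t$ independently and uniformly among its $K$ distributions. Every resulting stream has $p(\varepsilon)=1$. The model $h_t$ is independent of the choice of $\D_t$, so the mean of $\mathrm{Exc}$ over these streams is at least $G$.
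\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We make the optimal loss imitate the Shannon entropy, which is the classical example of a function that is nearly affine on segments but not globally~\cite{ribe,dilworth}. There are $K$ equally likely time points $z$, so a window is a probability vector $w=(w_z)$. In (i) and (ii) the data lie on a shattered set, so all labelings are available.

Replacing the label by a fair coin flip with probability $1-\lambda$ multiplies all excess losses, $\Delta$, and $G$ by $\lambda$. It preserves the marginals. We call this \emph{dilution}.

\textbf{(i).} Identify the time points with the field $\mathbb F$ of size $K=2^g$. Fix sets $A_j\subset\mathbb F$ of size $2^{-j}K$ for $j=1,\dots,g$. The data points are the $gK^2$ triples $(j,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F$. At time $z$, draw $j$ uniformly. With probability $2/3$, set $Y=0$ and draw $(\alpha,\beta)$ uniformly. Otherwise set $Y=1$ and draw $(\alpha,\beta)$ uniformly subject to $\alpha z+\beta\in A_j$. Then
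\[
3g\,\loss_w^*=\sum_{j=1}^g\E\min\{\xi_j,2\},\qquad \xi_j=2^j\sum_zw_z\one[\alpha z+\beta\in A_j],
\]
where $(\alpha,\beta)$ is uniform. For fixed $j$ the indicators are pairwise independent with mean $2^{-j}$.

Let $\xi_j'$ be the part of $\xi_j$ that comes from the $z$ with $w_z\le2^{-j}$, and let $m_j\le1$ be its mean. We have $(\xi_j'-2)_+\le(\xi_j'-m_j)^2/4$. Moreover, $\xi_j=\xi_j'$ unless one of the other indicators equals $1$. Therefore
\[
m_j-\frac{2^j}4\sum_{z:\,w_z\le2^{-j}}w_z^2\ \le\ \E\min\{\xi_j,2\}\ \le\ m_j+2\sum_{z:\,w_z>2^{-j}}2^{-j}.
\]
Summed over $j$, the two error terms are at most $1/2$ and $4$, by a geometric series for each $z$. Put $\psi(w)=\sum_zw_z\min\{g,\log_2(1/w_z)\}$. Since $\psi(w)-1\le\sum_jm_j\le\psi(w)$,
\[
\psi(w)-3/2\le3g\,\loss_w^*\le\psi(w)+4 .
\]
For $u=(v+w)/2$ we have $u\ge v/2$ and $u\ge w/2$, so $2\psi(u)\le\psi(v)+\psi(w)+2$. Using the optimal model for $u$,
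\[
\Delta(v,w)\le2\loss_u^*-\loss_v^*-\loss_w^*\le13/(3g).
\]
The function $\psi$ equals $0$ at point masses and $g$ at the uniform vector, so $G\ge(g-6)/(3g)$.

If $d=\infty$, let $g\to\infty$. Otherwise take $g=\lfloor(\log_2d)/3\rfloor$, so that $gK^2\le d$. If $g\ge12$, dilution gives $\Gamma(\varepsilon)\ge\min\{1,3g\varepsilon/13\}/6$. For the remaining bounded values of $d$, use one data point whose label is $0$ half of the time and $1$ otherwise. Dilution then gives $\Gamma(\varepsilon)\ge\varepsilon/2$.

\textbf{(ii).} We may assume that $k$ is large. Put
\[
K=\lfloor k/(2\ln^2k)\rfloor,\qquad g=\lceil\ln^2K\rceil,\qquad\gamma=\frac{\ln K}g\le\frac1{\ln K},\qquad a_j=\exp(-j\gamma)\quad(1\le j\le g).
\]
Let $X$ be uniform on the $Kg\le k$ points $(z,j)$. For the window $w$, let $Y=1$ have conditional probability $(1+w_z-a_j)/2$. This is affine in $w$, so it defines a process, and there is no virtual drift. Up to a term that is affine in $w$ and independent of $h$, the rescaled loss $K\ln K\cdot\loss_w(h)$ equals
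\begin{equation}\label{eq:ent}
\gamma\sum_{z,j}\big(h(z,j)\,a_j+(1-h(z,j))\,w_z\big).
\end{equation}
Such a term affects neither $\Delta$ nor $G$.

Given windows $v,w$, put $u=(v+w)/2$ and $h(z,j)=\one[a_j\le u_z]$. On $w$, only the $a_j$ between $w_z$ and $u_z$ contribute to the excess in \eqref{eq:ent}, each by at most $\gamma|a_j-w_z|$. For fixed $z$ this is a Riemann sum of a monotone function of $\ln a$, with step $\gamma$. It is at most
\[
\int_{w_z}^{u_z}(a-w_z)\frac{\mathrm da}a+\gamma|u_z-w_z|=u_z-w_z+w_z\ln\frac{w_z}{u_z}+\gamma|u_z-w_z| .
\]
Since $w_z\le2u_z$ and $\|u-w\|_1\le1$, the sum over $z$ is at most $\ln2+\gamma$. The same holds on $v$. Hence all model drifts are at most $\Delta_0=(\ln2+\gamma)/(K\ln K)$.

The minimum of \eqref{eq:ent} at a point mass is $\gamma\sum_ja_j\le1$. At the uniform vector it is $\gamma g=\ln K$, because every $a_j\ge1/K$. Thus
\[
\frac G{\Delta_0}\ge\frac{\ln K-1}{\ln2+\gamma}\ge\log_2K-4 .
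\]
As $\Delta_0\ge1/k\ge\varepsilon$, dilution with $\lambda=\varepsilon/\Delta_0$ proves the claim.

\textbf{(iii).} Take the undiluted process of (ii) with $k=\frac12\log_2(1/\varepsilon)$. Let $f_1,\dots,f_N$ be all labelings of its data points, so that $N\le\varepsilon^{-1/2}$. Define a new process on the points $0,\dots,N$ of a line. The endpoints $0$ and $N$ have mass $1/3$ each and carry the labels $1$ and $0$. Each inner point $i$ has mass $\tau=1/(3(N-1))$, and at time $t$ its label is $1$ with probability $(1+\loss_t(f_i)-\loss_t(f_{i+1}))/2$.

The thresholds $h_i=\one[x<i]$, $1\le i\le N$, have loss at most $1/3$. Every other labeling by a halfspace errs at an endpoint and has loss at least $1/3$. The loss difference of $h_{i+1}$ and $h_i$ is $\tau$ times that of $f_{i+1}$ and $f_i$. So the new process has gain $\tau G$ and model drift at most $\tau\Delta_0$. For small $\varepsilon$ we have $\tau\Delta_0\ge\sqrt\varepsilon/(3k)\ge\varepsilon$. Dilution gives $\Gamma_0(\varepsilon)\ge\varepsilon(\log_2K-4)$.
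\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
\textbf{Upper bound.} Start from the $n$ stationary pieces and merge adjacent pairs for $\lceil\log_2n\rceil$ rounds. As in Lemma~\ref{lem:merge}, each round costs at most $\varepsilon$.

\textbf{Construction.} The construction is in the spirit of Kahane's smooth singular measures~\cite{kahane}. Let $\H=\{1,2,3\}$ and $\ell(h,y)=\one[h=y]$, with a deterministic observation $y\in\{0,1,2,3\}$ at each time. The block $B_0$ has length $1$ and shows $0$. Define by concatenation
\[
B_k=B_{k-1}\ \underline1\ B_{k-1}\ \underline2\ B_{k-1}\ \underline3\ B_{k-1},
\]
where the \emph{burst} $\underline i$ shows $i$ and has length $\varepsilon|B_{k-1}|$. The process $B_k$ has $2\cdot4^k-1$ pieces, and it shows $0$ during a fraction $(1+3\varepsilon/4)^{-k}$ of the time. The optimal loss is zero at each time, and the three models have equal total loss. This gives the stated value of $G$.

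\textbf{No drift between intervals.} Define the \emph{spread} of a set of times as the largest difference between the integrated losses of two models. It is subadditive over disjoint sets and vanishes on whole blocks. Any subset of the three top-level bursts of $B_j$ has spread at most $\varepsilon|B_{j-1}|$. A prefix or suffix of $B_j$ that meets one of these bursts contains a whole copy of $B_{j-1}$. By induction on $j$, every prefix or suffix of length $u$ therefore has spread at most $\varepsilon u$.

Let $I$ be an interval and $B_j$ the smallest block containing it. If $j=0$, all models are optimal on $I$. Otherwise $I$ consists of a suffix and a prefix of copies of $B_{j-1}$, whole copies, and parts of top-level bursts, any of which may be absent. If $I$ meets two of these bursts, it contains the copy between them, and its spread is at most $\varepsilon|I|$. If it meets only one, the same bound holds after removing that burst, which affects the loss of only one model. In both cases at least two of the three models have excess loss at most $\varepsilon$ on $I$. Any two intervals therefore share such a model.
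\end{proof}

\end{document}
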